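\documentclass[conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathcal E}
\newcommand{\cp}{\operatorname{cap}}
\newcommand{\In}{\operatorname{In}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{$3$s$/n$t Sum-Networks under Arbitrary Codes: A Capacity Gap in the Terminal-Separable Case and Undecidability in General}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a $3$s$/n$t sum-network, each of $n$ terminals must compute the sum of three independent messages sent over an acyclic network with unit-capacity links. Song, Yuen, Cai and Feng gave a polynomial-time test for the scalar linear solvability of terminal-separable networks of this kind. We show that a refinement of their test governs all codes. For every finite field $\F$, a terminal-separable network either has a scalar linear solution over every sufficiently large finite extension of $\F$, or has capacity at most $1-\frac1{20}4^{-n/5}$ over $\F$, even for nonlinear block codes with vanishing error. This gap is optimal up to a constant factor. We also show that the separability assumption is essential. If a region reached by all three sources may feed two terminals instead of one, then three problems become undecidable: vector linear solvability over $\F$, solvability by an arbitrary code over some finite abelian group, and whether the capacity over $\F$ is at least one.
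\end{abstract}

\section{Introduction}
Coding at intermediate nodes can raise the throughput of a network \cite{Ahlswede00}. It is especially natural in a sum-network, whose terminals need only the sum of the messages. With arbitrarily many sources, sum-networks are as hard as general networks: linear codes can be insufficient, and solvability can depend on the characteristic of the field \cite{Rai12}. Solvability of general networks is undecidable \cite{Li23}.

For a small number of unit-rate sources, several positive results are known. With two sources, it is enough that every source be connected to every terminal \cite{Rama08}. Shenvi and Dey \cite{Shenvi10} characterized the solvable networks with three sources and three terminals, and proved that the capacity of a $3$s$/3$t network is $0$, $2/3$ or at least $1$. With more terminals, every value $k/(k+1)$, $k\ge2$, occurs \cite{RaiDas13}. The work closest to ours is that of Song, Yuen, Cai and Feng \cite{Song14,Song15}. They introduced the terminal-separable $3$s$/n$t networks and showed how to decide in polynomial time whether such a network has a \emph{scalar linear} solution over \emph{some} field. Their theorem does not say whether a network that fails the test can be solved by a vector or nonlinear code, or can at least approach rate one.

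In this paper, we answer these questions and determine how far the answer extends.
\begin{itemize}
\item For terminal-separable networks, we give a polynomial-time test for each characteristic $p$. A network that passes has a scalar linear solution over every finite field of characteristic $p$ whose size exceeds a linear bound. A network that fails has capacity at most $1-\frac1{20}4^{-n/5}$ over every finite field of characteristic $p$. For every $n\ge3$, some network fails and has capacity at least $1-7\cdot4^{-n/5}$ (Theorem \ref{main}).
\item Terminal-separability says that a region reached by all three sources feeds only one terminal region. With ``one'' replaced by ``at most two'', three unit-rate sources suffice to encode the representation problem of any matroid (Theorem \ref{univ}). Results of K\"uhne and Yashfe then imply that vector linear solvability, solvability over some finite abelian group, and achievability of rate one are undecidable (Corollary \ref{undec}).
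\end{itemize}
The merging procedure and the generic scalar code below are adapted from \cite{Song14}. The main new ingredients are the entropy converse, the networks that match it, and the three-source matroid construction.

Section II fixes the model, and Section III describes region graphs and their entropy functions. Section IV treats terminal-separable networks, Section V treats the other networks, and Section VI concludes. The longer proofs are in the appendices.

\section{Models and Notations}
A $3$s$/n$t sum-network is a finite directed acyclic graph $G$ with three sources and $n$ terminals. Each source receives its message on an imaginary \emph{source link}, and each terminal writes its output on an imaginary \emph{terminal link}. We assume that every source is connected to every terminal, as otherwise no positive rate is possible. Links that lie on no path from a source link to a terminal link are deleted.

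Let $A$ be a finite abelian group, always with $|A|\ge2$. The main example is the additive group of a finite field $\F$.

\begin{defn}[Codes and Solutions]
In a $(\kappa,\ell)$ \emph{code} over $A$, the messages $X_1,X_2,X_3$ are independent and uniform on $A^\kappa$. Each real link carries an element of $A^\ell$, and each terminal link carries an estimate of $Z=X_1+X_2+X_3$. These are arbitrary functions of the contents of the incoming links. A \emph{solution over $A$} is a $(1,1)$ code in which all estimates are always correct. A \emph{vector linear solution} over $\F$ is a solution over some $\F^\kappa$ that uses only $\F$-linear maps. It is \emph{scalar} if $\kappa=1$.
\end{defn}

\begin{defn}[Capacity]
A rate $\lambda$ is \emph{achievable} over $A$ if there is a sequence of $(\kappa,\ell)$ codes with $\kappa\to\infty$, $\liminf\kappa/\ell\ge\lambda$ and error probability tending to $0$. The supremum of the achievable rates is denoted by $\cp_A(G)$.
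\end{defn}

A solution over $A^\kappa$ gives $\cp_A(G)\ge1$. By a diagonal argument, $\cp_A(G)\ge1$ if and only if rate $1$ is achievable.

We write $[m]=\{1,\dots,m\}$. The unit vectors of $\F^3$ are $\alpha_1,\alpha_2,\alpha_3$, their sum is $\bar\alpha$, and $\langle\cdot\rangle$ denotes linear span.

\section{Region Decomposition and Entropy}
\subsection{The Basic Region Graph}
We recall the basic region decomposition of \cite{Song13,Song14}. The three source links start regions $S_1,S_2,S_3$. The other links are processed in topological order. A link whose incoming links all lie in one region joins that region, and any other link starts a new region. The first link of a region $R$ is its \emph{leader}. The regions that contain incoming links of the leader are the \emph{parents} of $R$, and form the set $\In(R)$. This defines the acyclic \emph{region graph}, in which every non-source region has at least two parents. The regions $T_t$ that contain terminal links are the \emph{terminal regions}. There are at most $n$ of them.

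We shall specify networks by their region graphs, with the sinks as terminal regions. To recover a network, replace each vertex other than a source or sink by a single link.

Let $\Pi_k$ be the set of regions that cannot be reached from $S_k$, and put $\Pi=\Pi_1\cup\Pi_2\cup\Pi_3$. The parents of a region of $\Pi_k$ lie in $\Pi_k$. If $\{i,j,k\}=\{1,2,3\}$, then $\Pi_i\cap\Pi_j=\{S_k\}$, since a first non-source region in this set would have only one parent. Thus each non-source region of $\Pi$ lies in exactly one $\Pi_k$. No terminal region lies in $\Pi$.

Let $\Omega_t$ be the set of regions outside $\Pi$ from which $T_t$ can be reached, including $T_t$. Let $\Lambda_t$ be the set of regions of $\Pi$ that have a child in $\Omega_t$. Every path from a source region to $T_t$ meets $\Lambda_t$. Hence
\begin{equation}\label{notin}
\Lambda_t\nsubseteq\Pi_k\quad\text{for all }t\text{ and }k.
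\end{equation}

\begin{defn}[\cite{Song14}]
$G$ is \emph{terminal-separable} if the sets $\Omega_t$ are pairwise disjoint.
\end{defn}

\subsection{Entropy on the Region Graph}
Given a code, identify each region with the random variable carried by its leader. In particular, $S_i=X_i$. Every link of $R$ carries a function of $R$, a non-source region $R$ is a function of $\In(R)$, and $T_t$ is a function of $\Lambda_t$. Put $Z_i=Z-X_i$.

Suppose that a rate $\lambda\in(0,1]$ is achievable, and let $\delta=1/\lambda-1$. Divide the joint entropies of the regions and of $Z,Z_1,Z_2,Z_3$ by $\kappa\log|A|$. These numbers lie in $[0,3]$, so along a subsequence of the codes they converge to a set function $h$. We call $h$ a \emph{profile of slack $\delta$}. It satisfies the Shannon inequalities, and
\[
h(R)\le1+\delta,\qquad h(Z|T_t)=h(Z|\Lambda_t)=0,
\]
the equalities following from Fano's inequality. The normalized entropy function of a solution is a profile of slack $0$.

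Both of our converses work with the conditional function
\[
\rho(\Theta)=h(\Theta|Z).
\]
Since $Z$ is independent of any two messages, we have $\rho(S_i)=1$ and $\rho(S_i,S_j)=2$ for $i\ne j$, and
\begin{equation}\label{side}
\rho(\Theta)=h(\Theta),\quad h(Z|\Theta)=1\qquad\text{if }\Theta\subseteq\Pi_k.
\end{equation}

\begin{lem}\label{key}
If $h(Z|\Theta,\Theta')=0$, then
\[
\rho(\Theta'|\Theta)\le h(\Theta')-h(Z|\Theta).
\]
\end{lem}
\begin{IEEEproof}
Expanding $h(\Theta',Z|\Theta)$ in two ways gives $h(Z|\Theta)+\rho(\Theta'|\Theta)=h(\Theta'|\Theta)\le h(\Theta')$.
\end{IEEEproof}

\section{A Condition for Terminal-Separable Networks under Arbitrary Codes}
\subsection{Partitioning of $\Pi$}
Let $\mathcal I$ be a partition of $\Pi$, and let $[R]$ be the class of $R$. A class is \emph{source-free} if it contains no source region. When $[S_1],[S_2],[S_3]$ are distinct, the \emph{subclasses} of $[S_i]$ are
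\[
L_i=[S_i]\setminus\Pi_i\quad\text{and}\quad L_i'=[S_i]\cap\Pi_i,
\]
and those of a source-free class $C$ are the three sets $C\cap\Pi_k$.

\begin{defn}
Let $p$ be a prime. The partition $\mathcal I$ is \emph{$p$-blocked} if
\begin{itemize}
\item[(B1)] two source regions lie in the same class,
\end{itemize}
or if (B1) fails and, for some $t$, one of the following holds:
\begin{itemize}
\item[(B2)] $\Lambda_t\subseteq\Pi_k\cup L_i\cup L_j$, where $\{i,j,k\}=\{1,2,3\}$;
\item[(B3)] $p=2$ and $\Lambda_t\subseteq L_1'\cup L_2'\cup L_3'$.
\end{itemize}
\end{defn}

\noindent\textbf{Algorithm 1.} Start with the partition into singletons. While the partition is not $p$-blocked and there are distinct classes $C,C'$ satisfying one of the following conditions, merge any such pair.
\begin{itemize}
\item[(M1)] Some $\Lambda_t$ equals $\Theta\cup\Theta'$, where $\Theta$ is a nonempty subset of a subclass of $C$ and $\Theta'$ is a nonempty subset of a subclass of $C'$.
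\item[(M2)] Some non-source region $R\in C'$ has $\In(R)\subseteq C$.
\end{itemize}
There are fewer than $|\Pi|$ merges, so the algorithm runs in polynomial time.

\begin{rem}
Algorithm 1 is a version of the character partition procedure of \cite{Song14}, with two changes to the final test. First, (B3) detects the Fano configuration, which matters once the characteristic is prescribed. Second, the set in (B2) contains $L_k'$, which the compatibility condition as printed in \cite{Song14} omits. To see that it is needed, let $W,P,U$ have parent sets $\{S_2,S_3\}$, $\{S_1,S_3\}$, $\{S_1,S_2\}$. Terminals with parent sets $\{S_1,W\}$, $\{W,P\}$ and $\{U,S_3\}$ force a scalar linear solution to send multiples of $X_1$ on $P$ and of $X_1+X_2$ on $U$. A fourth terminal with parent set $\{P,S_2,U\}$ then fails, and here $U\in L_3'$.
\end{rem}

\subsection{Main Result}
In the next two lemmas, $\mathcal I$ is the output of any run of Algorithm 1 for the prime $p$.

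\begin{lem}\label{code}
If $G$ is terminal-separable and $\mathcal I$ is not $p$-blocked, then $G$ has a scalar linear solution over every finite field of characteristic $p$ with at least $|\Pi|+n$ elements.
\end{lem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

The converse does not need terminal-separability. Its idea is that, given $Z$, a whole class carries little more than one message's worth of information.

\begin{lem}\label{conv}
Suppose that $\mathcal I$ satisfies (B1) or (B2) and $A$ is any finite abelian group, or that $\mathcal I$ satisfies (B3) and $A$ is a finite field of characteristic $2$. Then $\cp_A(G)\le1-\frac1{20}4^{-n/5}$.
\end{lem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\begin{lem}\label{sharp}
For every integer $q\ge0$, there is a terminal-separable network $G$ with $5q+3$ terminals such that $4^q/(4^q+1)\le\cp_\F(G)<1$ for every finite field $\F$.
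\end{lem}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\begin{thm}\label{main}
Let $G$ be a terminal-separable $3$s$/n$t sum-network, and let $\F$ be a finite field of characteristic $p$. The following conditions are equivalent and can be decided in polynomial time:
\begin{itemize}
\item[(1)] the output of Algorithm 1 is not $p$-blocked;
\item[(2)] $G$ has a scalar linear solution over every finite field of characteristic $p$ with at least $|\Pi|+n$ elements;
\item[(3)] $G$ has a vector linear solution over $\F$;
\item[(4)] $G$ has a solution, possibly nonlinear, over some $\F^\kappa$;
\item[(5)] $\cp_\F(G)\ge1$;
\item[(6)] $\cp_\F(G)>1-\frac1{20}4^{-n/5}$.
\end{itemize}
Moreover, for every $n\ge3$, some terminal-separable $3$s$/n$t network satisfies $1-7\cdot4^{-n/5}\le\cp_\F(G)<1$.
\end{thm}
\begin{IEEEproof}
Lemma \ref{code} gives (1)$\Rightarrow$(2). A scalar linear solution over a finite extension of $\F$ is a vector linear solution over $\F$, so (2)$\Rightarrow$(3). The implications (3)$\Rightarrow$(4)$\Rightarrow$(5)$\Rightarrow$(6) are immediate, and Lemma \ref{conv} gives (6)$\Rightarrow$(1). In particular, (1) does not depend on the order of the merges.

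For the last claim, take $q=\lfloor(n-3)/5\rfloor$ in Lemma \ref{sharp}, and add $n-5q-3$ terminals with parents $S_1,S_2,S_3$. Since $q\ge(n-7)/5$, we have $4^{-q}\le4^{7/5}4^{-n/5}<7\cdot4^{-n/5}$.
\end{IEEEproof}

\begin{cor}\label{groups}
A terminal-separable $3$s$/n$t network has a solution over some finite abelian group if and only if it has a scalar linear solution over some finite field. This can be decided in polynomial time.
\end{cor}
\begin{IEEEproof}
Run Algorithm 1 with $p=3$, and apply Lemma \ref{code} or Lemma \ref{conv}.
\end{IEEEproof}

\section{Networks That Are Not Terminal-Separable}
We say that $G$ has \emph{overlap at most two} if every region lies in at most two of the sets $\Omega_t$.

Let $M$ be a matroid with finite ground set $\E$ and rank function $r$. We use three notions of representability.
\begin{itemize}
\item $M$ is \emph{multilinear} over $\F$ if there are an integer $b\ge1$ and subspaces $V_a$, $a\in\E$, of an $\F$-vector space with $\dim\sum_{a\in I}V_a=b\,r(I)$ for all $I\subseteq\E$.
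\item $M$ is \emph{entropic} if a positive multiple of $r$ is the entropy function of a family of discrete random variables. Equivalently \cite{Matus99,SA98}, for some $q\ge2$ there is a set $\mathcal T\subseteq[q]^\E$ whose projection to each $I\subseteq\E$ has $q^{r(I)}$ elements.
\item $M$ is \emph{almost entropic} if $r$ lies in the closure of the set of entropy functions of finitely-valued random variables. This closure is a convex cone \cite{ZY97}.
\end{itemize}
Each property is undecidable, given $M$. This was proved by K\"uhne and Yashfe for multilinearity over any fixed field \cite{KY22} and for entropic matroids \cite{KY22b}, and by Yashfe for almost entropic matroids \cite{Yashfe25}.

Networks have been built from matroids before \cite{DFZ07,ESG10}, but the number of messages in those constructions grows with the matroid. We have only three messages, and each link is as large as a whole message. We therefore represent a matroid of rank $m$ inside the single message $X_2$. The difficulty is to force a link to carry, given $X_1$, at most a fraction $1/m$ of $X_2$. Regions that feed two terminals make this possible.

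\begin{thm}\label{univ}
From a matroid $M$ of rank $m\ge2$, one can construct a three-source sum-network $G_M$ with overlap at most two such that, for every finite field $\F$:
\begin{itemize}
\item[(1)] $G_M$ has a vector linear solution over $\F$ if and only if $M$ is multilinear over $\F$, and the dimension $\kappa$ of any such solution is a multiple of $m$;
\item[(2)] $G_M$ has a solution over some finite abelian group if and only if $M$ is entropic;
\item[(3)] $\cp_\F(G_M)\ge1$ if and only if $M$ is almost entropic.
\end{itemize}
\end{thm}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

For example, the free matroid of rank two gives a network with a vector linear solution over every finite field and a scalar linear solution over none. So the equivalence in Theorem \ref{main} fails at overlap two. Matroids of rank at most one have all three properties, so the results quoted above also give the following.

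\begin{cor}\label{undec}
Fix a finite field $\F$. For three-source sum-networks $G$ with overlap at most two and an unrestricted number of terminals, each of these questions is undecidable:
\begin{itemize}
\item[(1)] Does $G$ have a vector linear solution over $\F$?
\item[(2)] Does $G$ have a solution over some finite abelian group?
\item[(3)] Is $\cp_\F(G)\ge1$?
\end{itemize}
\end{cor}

\section{Conclusions and Discussions}
The three questions of Corollary \ref{undec} can be answered in polynomial time for terminal-separable networks, and by no algorithm once the overlap is allowed to be two. In the terminal-separable case, scalar linear codes over a large extension field reach rate one whenever any sequence of codes approaches it. When they do not, the smallest possible loss of capacity is of order $4^{-n/5}$. The number of terminals of $G_M$ grows with $M$, and we do not know whether undecidability persists for three unit-rate sources and a fixed number of terminals.

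\appendices
\section{Proof of Lemma \ref{code}}
Let $\F$ be a field as in the lemma, and let $V_k\subseteq\F^3$ be the plane on which the $k$th coordinate vanishes. Give each source-free class $C$ a parameter $z_C$. The parameters are to be distinct and different from $0$ and $-1$. For $R\in\Pi$, define the coding vector
\[
d_R=\begin{cases}
\alpha_i,&R\in L_i,\\
\bar\alpha-\alpha_i,&R\in L_i',\\
(0,1+z_C,z_C),&R\in C\cap\Pi_1,\\
(1+z_C,0,1),&R\in C\cap\Pi_2,\\
(z_C,-1,0),&R\in C\cap\Pi_3.
\end{cases}
\]
The vectors of $[S_i]$ lie in the plane $\langle\alpha_i,\bar\alpha\rangle$. Those of a source-free class $C$ lie in the plane $v_1+z_Cv_2=(1+z_C)v_3$. These planes are distinct and contain $\bar\alpha$, and no $d_R$ is a multiple of $\bar\alpha$. Together with the formulas, this shows:
\begin{itemize}
\item[(a)] two vectors from different classes are independent;
\item[(b)] two vectors from different subclasses of one class span a plane containing $\bar\alpha$;
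\item[(c)] for $\{i,j,k\}=\{1,2,3\}$, we have $d_R\in V_k$ if and only if $R\in\Pi_k\cup L_i\cup L_j$.
\end{itemize}
These facts also hold over the field of rational functions when the $z_C$ are indeterminates.

Let $R\in\Pi_k$ be a non-source region. If its parents meet two classes, their vectors span $V_k$, which contains $d_R$. Otherwise its parents lie in $[R]\cap\Pi_k$, since (M2) does not apply, and their vectors equal $d_R$. So the vectors form a valid code on $\Pi$.

We next arrange that $\bar\alpha\in\langle d_R:R\in\Lambda_t\rangle$ for every $t$. By (b), we may assume that $\Lambda_t$ meets at most one subclass of each class. Since (B2) and (M1) fail, it then meets at least three classes. By (c), its vectors do not all lie in one $V_k$.

Case 1: $\Lambda_t$ meets no source-free class. Then it has three vectors, the $i$th being $\alpha_i$ or $\bar\alpha-\alpha_i$. If none or two are of the second kind, their determinant is $\pm1$. Exactly one of the second kind is impossible, as all three would lie in one $V_k$. If all three are of the second kind, the determinant is $2$, and $p\ne2$ because (B3) fails. So the vectors span $\F^3$.

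Case 2: $\Lambda_t$ meets a source-free class $C$. Take its vector from $C$ and its vector from another class. These lie in at most one common $V_k$, so we can add a vector from a third class such that the three lie in no common $V_k$. The first vector has the form $u+z_Cv$, where $u,v$ is a basis of some $V_k$. The other two are independent and do not involve $z_C$. If the determinant of the three vanished identically, the other two would span this $V_k$, contrary to our choice. So the determinant is a nonzero polynomial, of degree at most one in each parameter.

Multiply the determinants from Case 2, all factors $z_C(1+z_C)$, and one difference $z_C-z_{C'}$ for each pair of source-free classes. The product is nonzero and has degree less than $|\Pi|+n\le|\F|$ in each variable. It is therefore nonzero at some point over $\F$, and we use that point.

Finally, let each region of $\Lambda_t\cup\Omega_t$ other than $T_t$ choose a child in $\Omega_t$. This gives a tree directed towards $T_t$ with leaf set $\Lambda_t$. By adding along the tree, $T_t$ obtains any prescribed linear combination of the symbols of $\Lambda_t$, and in particular $Z$. The sets $\Omega_t$ are disjoint, so these assignments do not conflict. Within a region, every link repeats the symbol of the leader.\hfill$\blacksquare$

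\section{Proof of Lemma \ref{conv}}
Let $\lambda\in(0,1]$ be achievable, and put $\delta=1/\lambda-1$ and $\gamma=4^{1/5}$.

We first enlarge the region variables of each code, in topological order. If $R\in\Pi$ has entropy less than $\kappa\log|A|$, append to it the symbols of one of its already enlarged parents, one at a time, until the entropy is at least $\kappa\log|A|$. It is then at most $(\kappa+1)\log|A|$. Each non-source region is still a function of its parents, and each estimate is still a function of $\Lambda_t$. Passing to the limit, we obtain $h$ with all the properties stated in Section III, and with
\[
1\le h(R)\le1+\delta\qquad(R\in\Pi).
\]

Define the \emph{excess} of a class by $\eps(C)=\rho(C)-1\ge0$. If $S_i$ is the only source region in $C$ and $j\ne i$, put
\[
a_j(C)=h(C\cap\Pi_j\,|\,S_i),\qquad a(C)=\min_{j\ne i}a_j(C).
\]
By \eqref{side}, $a_j(C)=\rho(C\cap\Pi_j)-1\le\eps(C)$.

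Call a merge \emph{mixed} if it uses (M1) and one of the two subclasses is some $L_i$. In that case we name the classes so that $\Theta\subseteq L_i$ and $C=[S_i]$. Then
\begin{equation}\label{opp}
\Theta'\subseteq\Pi_i,
\end{equation}
since otherwise (B2) would have stopped the algorithm.

\begin{lem}\label{merge}
A mixed merge satisfies
\[
\eps(C\cup C')\le\eps(C)+\eps(C')+a(C).
\]
Any other merge satisfies this inequality without the term $a(C)$. If (M2) is used with $C'=\{R\}$, then $\eps(C\cup C')=\eps(C)$.
\end{lem}
\begin{IEEEproof}
For (M2), the class $C$ determines $R$. This gives the last claim, and also $\rho(C\cup C')\le\rho(C)+\rho(C')-\rho(R)$, where $\rho(R)\ge1$.

For (M1), the set $\Theta'$ lies in some $\Pi_k$, so $h(\Theta')=\rho(\Theta')$. By Lemma \ref{key},
\begin{align*}
\rho(C\cup C')&\le\rho(C)+\rho(\Theta'|\Theta)+\rho(C'|\Theta')\\
&\le\rho(C)+\rho(C')-h(Z|\Theta).
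\end{align*}
If the merge is not mixed, then $h(Z|\Theta)=1$ by \eqref{side}. If it is mixed, let $\{i,j,k\}=\{1,2,3\}$. Since $\Theta\subseteq\Pi_k\cup(C\cap\Pi_j)$ and $S_i\in\Pi_k$,
\[
h(Z|\Theta)\ge h(Z|\Pi_k)-h(C\cap\Pi_j|\Pi_k)\ge1-a_j(C).
\]
This holds for both choices of $j$.
\end{IEEEproof}

The excess will be compared with the following process on triples $(x,y_2,y_3)$, started at $(0,0,0)$. A \emph{move} first increases $x$ by $1$. It then either adds $\min(y_2,y_3)$ to $x$ (an \emph{addition}) or sets one $y_j$ equal to $x+1$ (a \emph{copy}). None of the three numbers ever decreases.

\begin{lem}\label{game}
After $\tau$ moves, $x\le5(\gamma^\tau-1)$.
\end{lem}
\begin{IEEEproof}
Let $x_s$ be the value of $x$ after $s$ moves, and let $w_s=x_s+5$. We prove $w_\tau\le5\gamma^\tau$ by induction. If there is at most one copy, then $x_\tau=\tau$, and the claim follows from $\gamma>6/5$.

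Otherwise, let the second-to-last copy be move $s+1$, and let $\mu$ be the number of later additions, so that $\tau=s+\mu+2$. After move $s+1$, both $y_j$ are at most $x_s+2$, and one of them does not change again. Hence $x_\tau\le x_s+\mu+2+\mu(x_s+2)$, that is,
\[
w_\tau\le(\mu+1)w_s+2-2\mu.
\]
For $\mu=0$, this is at most $\frac75w_s\le\gamma^2w_s$. For $\mu\ge1$, it is at most $(\mu+1)w_s\le\gamma^{\mu+2}w_s$. Indeed, $(\mu+1)^5\le4^{\mu+2}$ holds for $\mu=1,2,3$, and persists for larger $\mu$ because $\gamma>5/4$.
\end{IEEEproof}

Let $\tau(C)$ be the number of (M1) merges used to build $C$.

\begin{lem}\label{growth}
If a class $C$ formed by Algorithm 1 contains exactly one source region, then $\eps(C)\le10(\gamma^{\tau(C)}-1)\delta$.
\end{lem}
\begin{IEEEproof}
First consider a source-free class $D$. In (M2), the class that holds the parents has two regions in a common $\Pi_k$. So if $\tau(D)=0$, then $D$ is a singleton. If $\tau(D)=1$, its one (M1) merge joins two singletons, which lie in different sets $\Pi_k$ by \eqref{notin}. Rule (M2) cannot join such a pair to a singleton, so $D$ is that pair. A singleton has excess at most $\delta$, and induction using Lemma \ref{merge} gives $\eps(D)\le2\tau(D)\delta$ whenever $\tau(D)\ge1$.

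By symmetry, assume $S_1\in C$. The class grows from $\{S_1\}$, for which $\eps=a_2=a_3=0$, by absorbing source-free classes. Suppose that absorbing $D$ increases $\tau$ by $c$. We claim:
\begin{itemize}
\item[(i)] $\eps$ increases by at most $2c\delta$, plus the previous value of $\min(a_2,a_3)$ if the merge is mixed;
\item[(ii)] at most $c$ of the numbers $a_2,a_3$ change, and at most $c-1$ if the merge is mixed.
\end{itemize}
Here $c=\tau(D)+1$ for (M1) and $c=\tau(D)$ for (M2). Claim (i) follows from Lemma \ref{merge}, whose last assertion covers $c=0$.

Claim (ii) is trivial if $\tau(D)\ge2$. Otherwise $|D|=\tau(D)+1$, and each region of $D$ affects at most one $a_j$. For (M1), we have $c=|D|$. In a mixed merge, one region of $D$ lies in $\Pi_1$ by \eqref{opp}, and affects neither number. For (M2), we have $c=|D|-1$, and $D$ cannot be the class that holds the parents. So one region of $D$ is determined by regions of the same $\Pi_k$ that are already in $[S_1]$, and it affects neither number. This proves (ii).

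Imitate the merge by $c$ moves. Begin with an addition if the merge is mixed, and let all other moves be copies. By (ii), we can arrange that whenever $a_j$ changes, $y_j$ is set in one of the last two moves. It is then at least the final value of $x$. Together with (i), this preserves the inequalities
\[
\eps\le2\delta x,\qquad a_2\le2\delta y_2,\qquad a_3\le2\delta y_3.
\]
There are $\tau(C)$ moves in total, so Lemma \ref{game} applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{conv}]
Consider the last partition of the run in which the three source regions lie in distinct classes, and put $\eps_i=\eps([S_i])$. We show that $\eps_1+\eps_2+\eps_3\ge1/2$.

Case 1: (B1) holds. The final merge joins some $[S_i]$ and $[S_j]$. The union has excess at least $\rho(S_i,S_j)-1=1$, so Lemma \ref{merge} gives $1\le2(\eps_i+\eps_j)$.

Case 2: (B2) holds. Since $h(Z|\Lambda_t)=0$,
\begin{align*}
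1=h(Z|\Pi_k)&\le h(L_i\cup L_j|\Pi_k)\\
&\le a_j([S_i])+a_i([S_j])\le\eps_i+\eps_j.
\end{align*}

Case 3: (B3) holds. The message $X_i$ is independent of $(L_i',Z_i)$, so
\[
h(L_i'|Z_i)=h(L_i'|Z_i,X_i)=\rho(L_i'|S_i)\le\eps_i.
\]
In characteristic $2$, we have $Z_3=Z_1+Z_2$, and $Z$ is independent of $(Z_1,Z_2)$. Hence
\[
1=h(Z|Z_1,Z_2,Z_3)\le\sum_i h(L_i'|Z_i)\le\sum_i\eps_i.
\]

Each $\Lambda_t$ is used in at most one (M1) merge, because it lies in a single class afterwards. So $\sum_i\tau([S_i])\le n$, and Lemma \ref{growth} gives
\[
\tfrac12\le10\delta\sum_i\bigl(\gamma^{\tau([S_i])}-1\bigr)\le10\delta(\gamma^n-1).
\]
Thus $\delta>0$, and $1-\lambda=(1+1/\delta)^{-1}\ge\frac1{20}\gamma^{-n}$. In particular, rate $1$ is not achievable, and hence no larger rate is.
\end{IEEEproof}

\section{Proof of Lemma \ref{sharp}}
The network repeats the extremal pattern of Lemma \ref{game}, namely two copies followed by three additions. Its non-source, non-terminal regions are as follows, where $0\le j<q$ and $u\in[3]$:
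\begin{itemize}
\item $P_j$ and $P_q$, with parents $S_1,S_2$;
\item $Q_j$, with parents $S_1,S_3$;
\item $W_0$ and $B_{j,u}$, with parents $S_2,S_3$;
\item $W_{j+1}$, with parent set $\{W_0,W_j,B_{j,1},B_{j,2},B_{j,3}\}$.
\end{itemize}
The $5q+3$ terminal regions have the parent sets
\begin{gather*}
\{S_1,W_0\},\quad\{W_q,P_q\},\quad\{P_q,S_3\},\\
\{W_j,P_j\},\quad\{W_j,Q_j\},\quad\{S_1,P_j,Q_j,B_{j,u}\}.
\end{gather*}
Only the terminal regions lie outside $\Pi$, so the network is terminal-separable.

Run Algorithm 1 as follows, unless it is blocked earlier. Merge $W_0$ into $[S_1]$. For $j=0,\dots,q-1$, merge $P_j$, $Q_j$ and the $B_{j,u}$ into $[S_1]$ by (M1), and then $W_{j+1}$ by (M2). Finally merge $P_q$ into $[S_1]$. Now $\{P_q,S_3\}\subseteq L_1\cup\Pi_2$, so (B2) holds. By Lemma \ref{conv}, the capacity is less than one.

It remains to give a zero-error $(\kappa,\kappa+1)$ code with $\kappa=4^q$. We may assume $|\F|>2$, since a code over $\F_4$ is a code of the same rate over $\F_2$. Fix $\theta\in\F\setminus\{0,1\}$, and let $J_j=[4^j]\subseteq[\kappa]$. For $j<q$, prescribe the following contents, coordinate by coordinate:
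\[
\begin{array}{c|c|c}
&\text{on }J_j&\text{outside }J_j\\\hline
P_j&X_1+(1-\theta^{-1})X_2&X_1\\
Q_j&X_1+(1-\theta)X_3&X_1\\
W_j&X_2+\theta X_3&X_2+X_3
\end{array}
\]
Also prescribe $P_q=X_1+X_2$ and $W_q=X_3$. The region $W_0$ is an exception: it carries all of $X_2+X_3$ and the first coordinate of $X_2$. These $\kappa+1$ symbols determine its prescribed content. The region $B_{j,u}$ carries $X_2+X_3$ outside $J_j$. In its remaining $4^j$ positions, it carries coordinates $u4^j+1,\dots,(u+1)4^j$ of $X_2$.

The parents of $W_{j+1}$ determine all of $X_2+X_3$. They also determine $X_2$ on $J_j$, through $W_0$ and $W_j$, and on $J_{j+1}\setminus J_j$, through the $B_{j,u}$. So $W_{j+1}$ can be computed. This includes $W_q$, since $J_q=[\kappa]$.

The first three terminals clearly recover $Z$. We have $Z=Q_j+W_j$ everywhere. We have $Z=P_j+\theta^{-1}W_j$ on $J_j$, and $Z=P_j+W_j$ outside $J_j$. Finally, $S_1,P_j,Q_j$ determine all three messages on $J_j$, while $S_1$ and $B_{j,u}$ determine $Z$ outside $J_j$.\hfill$\blacksquare$

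\section{Proof of Theorem \ref{univ}}
We use the labels $e_1,\dots,e_m$, $g_2,\dots,g_m$ and $(a,i)\in\E\times[m]$, and put $g_1=e_1$. The network $G_M$ has the following non-source, non-terminal regions:
\begin{itemize}
\item $U$, and $P_f$ for every label $f$, with parents $S_1,S_2$;
\item $W$, and $Q_f$ for every label $f$, with parents $S_2,S_3$;
\item $K_{a,i}$ for $(a,i)\in\E\times[m]$, with parents $U,Q_{e_i}$.
\end{itemize}
Write $P_{I,i}=\{P_{a,i}:a\in I\}$. Call $(I,a)$ a \emph{dependent pair} if $a\notin I$ and $r(I\cup\{a\})=r(I)$. There is one terminal region for each of the following parent sets:
\begin{itemize}
\item[(T1)] $\{U,S_3\}$, $\{W,S_1\}$, and $\{P_f,Q_f\}$ for every label $f$;
\item[(T2)] $\{K_{a,i},S_1\}$ and $\{K_{a,i},P_{a,i}\}$ for all $a,i$;
\item[(T3)] $\{U,P_{g_{i-1}},Q_{g_i}\}$, $\{U,P_{e_i},Q_{g_i}\}$ and $\{U,P_{g_{i-1}},P_{e_i},W\}$ for $2\le i\le m$;
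\item[(T4)] $\{S_1,Q_{a,i}\}\cup P_{I,i}$ for all $i$ and all dependent pairs $(I,a)$;
\item[(T5)] $\{S_1,S_3\}\cup P_{\E,i}$ for all $i$.
\end{itemize}
Every terminal is reached by all three sources. The only non-terminal regions outside $\Pi$ are the $K_{a,i}$, and each feeds two terminals. So $G_M$ has overlap at most two.

\begin{lem}\label{extract}
If $h$ is a profile of slack $0$ of $G_M$, then there is an $i\in[m]$ such that $h(P_{I,i}|S_1)=r(I)/m$ for all $I\subseteq\E$.
\end{lem}
\begin{IEEEproof}
Write $R\preceq\Theta$ if $\rho(R|\Theta)=0$. Suppose that a terminal has parent set $\Theta\cup\{R\}$, with $\Theta$ contained in some $\Pi_k$. Lemma \ref{key} and \eqref{side} give $0\le\rho(R|\Theta)\le h(R)-1\le0$. Therefore
\begin{equation}\label{tight}
h(R)=1\quad\text{and}\quad R\preceq\Theta.
\end{equation}
In particular, the two members of each pair in (T1) have $\rho$-value $1$ and are interchangeable as arguments of $\rho$. It follows that $\rho(W|U)=\rho(S_1|S_3)=1$.

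Put $s(f)=\rho(P_f|U)$. Applying \eqref{tight} to (T3) gives
\begin{gather*}
P_{g_i}\preceq\{U,P_{g_{i-1}}\},\qquad P_{g_i}\preceq\{U,P_{e_i}\},\\
W\preceq\{U,P_{g_{i-1}},P_{e_i}\}.
\end{gather*}
Submodularity of $\rho(\cdot|U)$, applied to $\{P_{g_{i-1}},P_{g_i}\}$ and $\{P_{e_i},P_{g_i}\}$, now yields
\begin{align*}
s(g_{i-1})+s(e_i)&\ge\rho(P_{g_{i-1}},P_{e_i}|U)+s(g_i)\\
&\ge1+s(g_i).
\end{align*}
Summing over $2\le i\le m$ gives $\sum_{i=1}^m s(e_i)\ge m-1$. Fix $i$ with $s(e_i)\ge1-1/m$.

Let $a\in\E$ and $K=K_{a,i}$. By (T2) and \eqref{tight}, we have $h(K)=1$, $K\preceq S_1$ and $K\preceq P_{a,i}$. Since $h(K)=h(Z)$ and $K$ is a function of $U$ and $Q_{e_i}$,
\begin{align*}
\rho(K)=h(Z|K)&\ge h(Z|U,Q_{e_i})\\
&=1+\rho(U,Q_{e_i})-h(U,Q_{e_i})\\
&\ge1+(1+s(e_i))-2=s(e_i).
\end{align*}
Consequently,
\[
\rho(P_{a,i}|S_1)\le\rho(P_{a,i}|K)=1-\rho(K)\le1/m.
\]

Let $\phi(I)=m\,\rho(P_{I,i}|S_1)$, which equals $m\,h(P_{I,i}|S_1)$ by \eqref{side}. This function is monotone and submodular, and is at most $1$ on singletons. By (T4) and \eqref{tight}, $\phi(I\cup\{a\})=\phi(I)$ for every dependent pair. So $\phi$ takes the same value on a set as on any maximal independent subset of it. By (T5) and \eqref{tight}, $\phi(\E)\ge m\,\rho(S_3|S_1)=m$. Thus every basis has value $m$, and subadditivity forces $\phi(I)=|I|$ for each subset $I$ of a basis. Hence $\phi=r$.
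\end{IEEEproof}

\begin{lem}\label{build}
Let $B$ be a finite abelian group. Suppose that maps $\psi_a:B^m\to B$, $a\in\E$, and $\sigma:B^m\to\Sigma$ have these properties:
\begin{itemize}
\item[(i)] $\sigma(x)$ and $(\psi_a(x))_{a\in\E}$ determine $x$;
\item[(ii)] for every dependent pair $(I,a)$, the values $\sigma(x)$ and $(\psi_{a'}(x))_{a'\in I}$ determine $\psi_a(x)$.
\end{itemize}
Then all terminals of $G_M$ can compute the sum of messages from $B^m$ without error, if each link carries one element of $B^m$ and one of $\Sigma$.
\end{lem}
\begin{IEEEproof}
Interpret each label as a map from $B^m$ to itself. The map $e_i$ keeps coordinate $i$ and sets the others to zero, and $g_i=e_1+\dots+e_i$. The map $(a,i)$ sends $x$ to the vector with $\psi_a(x)$ in coordinate $i$ and zeros elsewhere. Send
\begin{gather*}
U=X_1+X_2,\qquad W=X_2+X_3,\\
P_f=X_1+f(X_2),\qquad Q_f=X_2-f(X_2)+X_3,\\
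K_{a,i}=e_i(U)+Q_{e_i}=Z-(1-e_i)X_1.
\end{gather*}
Every link reachable from the second source also carries $\sigma(X_2)$, so every terminal knows this value.

The terminals (T1) add their inputs. The terminals (T2) know $(1-e_i)X_1$, because it equals $(1-e_i)P_{a,i}$.

For (T3), note that $U-P_{g_{i-1}}$ reveals coordinates $i,\dots,m$ of $X_2$, and $U-P_{e_i}$ reveals all coordinates but the $i$th. Either one determines $(1-g_i)X_2$. With $Q_{g_i}$, this gives $X_3$ and hence $Z=U+X_3$. Both together determine $X_2$, and hence $Z=U+W-X_2$.

A terminal (T4) computes $\psi_a(X_2)$ by (ii), and then $Z=P_{a,i}+Q_{a,i}$. A terminal (T5) computes $X_2$ by (i).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{univ}]
(1) Take a vector linear solution of dimension $\kappa$, and choose $i$ by Lemma \ref{extract}. Write $P_{a,i}=N_aX_1+N_a'X_2$ with matrices $N_a,N_a'$, and let $V_a$ be the row space of $N_a'$. Then
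\[
\dim\sum_{a\in I}V_a=\kappa\,h(P_{I,i}|S_1)=\frac{\kappa}{m}\,r(I).
\]
Taking $I$ of rank one shows that $m$ divides $\kappa$. So $M$ is multilinear over $\F$.

Conversely, take a multilinear representation. We may assume that the $V_a$ span $\F^{bm}$. Put $B=\F^b$, let $\psi_a$ be given by a $b\times bm$ matrix with row space $V_a$, and let $\sigma$ be constant. Lemma \ref{build} gives a solution with linear encoding maps. The decoding maps can also be taken linear, since a linear map determined by another one factors linearly through it.

(2) Take a solution over $A$. For a label $f$, the contents of $P_f$ and $Q_f$ are functions $P(x_1,x_2)$ and $Q(x_2,x_3)$ with values in $A$. By (T1), some function $\Phi$ satisfies
\[
\Phi(P(x_1,x_2),Q(x_2,x_3))=x_1+x_2+x_3.
\]
So $P(\cdot,0)$ and $Q(0,\cdot)$ are injective, and hence are permutations of $A$. Relabel the values of $P$ and $Q$ so that both permutations are the identity. This changes no entropy. Setting $x_2=0$ shows that $\Phi$ is now addition. Setting $x_3=0$ then gives $P(x_1,x_2)=x_1+x_2-Q(x_2,0)$.

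Thus $P_f=X_1+\xi_f$, where $\xi_f$ is a function of $X_2$. For the index $i$ of Lemma \ref{extract}, the variables $\xi_{a,i}$, $a\in I$, have joint entropy $r(I)\log|A|/m$. So $M$ is entropic.

Conversely, let $\mathcal T\subseteq[q]^\E$ represent $M$, and identify $[q]$ with $B=\mathbb Z/q\mathbb Z$. Choose a bijection $B^m\to\mathcal T$, and let the $\psi_a$ be its coordinates. For a dependent pair, the projections of $\mathcal T$ to $I$ and to $I\cup\{a\}$ have equal size. So Lemma \ref{build} applies with constant $\sigma$, and gives a solution over $B^m$.

(3) If $\cp_\F(G_M)\ge1$, there is a profile of slack $0$. By Lemma \ref{extract}, $r$ is a limit of positive multiples of functions $I\mapsto H(P_{I,i}|X_1)$. Each of these is an average of entropy functions. Since the closure of the set of entropy functions is a convex cone, $M$ is almost entropic.

For the converse we use type classes, as in \cite{CY02}. Take logarithms to base $|\F|$, and fix $\eta\in(0,1)$. There are finitely-valued variables $\xi_a$ with $|H(\xi_I)-r(I)|<\eta$ for all $I$. By continuity, we may take their joint probabilities to be rational. For a multiple $N$ of the denominators, let $\mathcal T$ be the set of sequences of length $N$ with exactly this empirical distribution. Its projection $\mathcal T_I$ is the type class of $\xi_I$. So, for large $N$,
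\[
\bigl|\log|\mathcal T_I|-N r(I)\bigr|<N\eta\qquad(I\subseteq\E).
\]
Permuting the $N$ positions shows that all fibers of the projection $\mathcal T_{I\cup\{a\}}\to\mathcal T_I$ have the same size. For a dependent pair, this size is at most $|\F|^{2N\eta}$.

Let $b=\lfloor N(1-\eta)\rfloor$ and $B=\F^b$, and choose an injection $\iota:B^m\to\mathcal T$. Encode $\mathcal T_{\{a\}}$ injectively by $\lceil N(1+\eta)\rceil$ symbols of $\F$. Let $\psi_a(x)$ be the first $b$ symbols of the encoding of $\iota(x)_a$, and place the remaining symbols in $\sigma(x)$. For each dependent pair, also place in $\sigma(x)$ the index of $\iota(x)_{I\cup\{a\}}$ within its fiber.

Both conditions of Lemma \ref{build} hold, and $\sigma(x)$ has at most $\nu(2N\eta+2)$ symbols, where $\nu$ depends only on $M$. We obtain a zero-error code over $\F$ of rate at least
\[
\frac{mb}{mb+\nu(2N\eta+2)}.
\]
Letting $N\to\infty$ and then $\eta\to0$ gives $\cp_\F(G_M)\ge1$.
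\end{IEEEproof}

\begin{thebibliography}{18}
\bibitem{Ahlswede00}
R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, ``Network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, no. 4, 2000.

\bibitem{Rai12}
B. K. Rai and B. K. Dey, ``On network coding for sum-networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 1, 2012.

\bibitem{Li23}
C. T. Li, ``Undecidability of network coding, conditional information inequalities, and conditional independence implication,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, no. 6, 2023.

\bibitem{Rama08}
A. Ramamoorthy, ``Communicating the sum of sources over a network,'' in \emph{Proc. ISIT}, 2008.

\bibitem{Shenvi10}
S. Shenvi and B. K. Dey, ``On the solvability of 3-source 3-terminal sum-networks,'' arXiv:1001.4137, 2010.

\bibitem{RaiDas13}
B. K. Rai and N. Das, ``On the capacity of $m$s$/3$t and $3$s$/n$t sum-networks,'' in \emph{Proc. IEEE Information Theory Workshop}, 2013.

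\bibitem{Song14}
W. Song, C. Yuen, K. Cai, and R. Feng, ``Network coding for $3$s$/n$t sum-networks,'' arXiv:1401.3941, 2014.

\bibitem{Song15}
W. Song, K. Cai, C. Yuen, and R. Feng, ``On the solvability of $3$s$/n$t sum-network---a region decomposition and weak decentralized code method,'' arXiv:1502.00762, 2015.

\bibitem{Song13}
W. Song, K. Cai, R. Feng, and C. Yuen, ``The complexity of network coding with two unit-rate multicast sessions,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 9, 2013.

\bibitem{Matus99}
F. Mat\'u\v{s}, ``Matroid representations by partitions,'' \emph{Discrete Math.}, vol. 203, 1999.

\bibitem{SA98}
J. Simonis and A. Ashikhmin, ``Almost affine codes,'' \emph{Des. Codes Cryptogr.}, vol. 14, 1998.

\bibitem{ZY97}
Z. Zhang and R. W. Yeung, ``A non-Shannon-type conditional inequality of information quantities,'' \emph{IEEE Trans. Inf. Theory}, vol. 43, no. 6, 1997.

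\bibitem{KY22}
L. K\"uhne and G. Yashfe, ``Representability of matroids by $c$-arrangements is undecidable,'' \emph{Israel J. Math.}, vol. 252, 2022; arXiv:1912.06123.

\bibitem{KY22b}
L. K\"uhne and G. Yashfe, ``On entropic and almost multilinear representability of matroids,'' arXiv:2206.03465, 2022.

\bibitem{Yashfe25}
G. Yashfe, ``On the recognition problem for limits of entropy functions,'' arXiv:2509.06302, 2025.

\bibitem{DFZ07}
R. Dougherty, C. Freiling, and K. Zeger, ``Networks, matroids, and non-Shannon information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, no. 6, 2007.

\bibitem{ESG10}
S. El Rouayheb, A. Sprintson, and C. Georghiades, ``On the index coding problem and its relation to network coding and matroid theory,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 7, 2010.

\bibitem{CY02}
T. H. Chan and R. W. Yeung, ``On a relation between information inequalities and group theory,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, no. 7, 2002.
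\end{thebibliography}
\end{document}
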